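# Affine Segments in the Count-Constrained Capacity of Two-Neighbor ICI-Free Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The count-constrained capacity of planar arrays in which no low cell has two high neighbors is shown not to be strictly concave, unlike its one-dimensional counterpart. Without intermediate symbols, the capacity is exactly linear in the fraction of low cells as long as that fraction is below a small positive constant. In that range, almost every array contains an all-high rectangle of macroscopic area. Affine segments persist when the fraction of intermediate symbols is positive and sufficiently small.

## I. Introduction

Fix an alphabet $\Sigma$ of $q$ symbols, split into a set $L$ of $a\ge1$ low symbols, a set $H$ of $b\ge1$ high symbols, and a possibly empty set $I$ of intermediate symbols. The points of $\mathbb Z^2$ are called *cells*. Distances are measured in the $\ell_1$ metric, and *neighbors* are cells at distance $1$.

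An array of symbols on $\Lambda\subseteq\mathbb Z^2$ is called *ICI-free* (free of inter-cell interference) if no low cell has two or more high neighbors in $\Lambda$. The forbidden patterns are thus
$$\begin{matrix}H&L&H\end{matrix}\qquad\text{and}\qquad\begin{matrix}H&\\L&H\end{matrix}$$
and their rotations. We denote this system by $\mathsf T_{q;a,b}$. On a single row it is the usual ICI-free constraint for flash memories. In the plane, it imposes that constraint along every path, straight or bent.

Let $\mathbf p$ be a probability vector on $\Sigma$, and let $B_n=\{1,\dots,n\}^2$. Write $M_n(\mathbf p,\varepsilon)$ for the number of ICI-free arrays on $B_n$ in which the frequency of each symbol $s$ is within $\varepsilon$ of $p_s$. The *count-constrained capacity* is
$$\mathsf{cap}(\mathsf T_{q;a,b},\mathbf p)=\lim_{\varepsilon\to0^+}\limsup_{n\to\infty}\frac1{n^2}\log M_n(\mathbf p,\varepsilon).\tag{1}$$
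Logarithms are natural, and $\mathsf H$ denotes entropy.

Let $\boldsymbol\rho=(\rho_L,\rho_I,\rho_H)$ list the total probabilities of the three classes, and put $C(\boldsymbol\rho)=\mathsf{cap}(\mathsf T_{3;1,1},\boldsymbol\rho)$. The symbols within a class can be arranged freely, so, as in [1, Theorem 4],
$$\mathsf{cap}(\mathsf T_{q;a,b},\mathbf p)=C(\boldsymbol\rho)+\mathsf H(\mathbf p)-\mathsf H(\boldsymbol\rho).\tag{2}$$
When the proportions within each class are held fixed, $\mathsf H(\mathbf p)-\mathsf H(\boldsymbol\rho)$ is linear in $\boldsymbol\rho$. Affine segments of $C$ therefore carry over to larger alphabets, and from now on $\Sigma=\{L,I,H\}$.

In one dimension, the capacity was found for balanced binary words in [2], and a numerical procedure for general compositions was given in [3]. Kashyap, Roth, and Siegel [1] obtained an exact formula by locating the stationary point of a convex dual function. Their method relies on the dual function being differentiable, which also makes the capacity strictly concave: splitting a word into two parts of different compositions always loses rate. For arrays, coding schemes against horizontal and vertical high–low–high patterns were given in [4].

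We ask whether strict concavity survives in the plane. It does on every strip of fixed height, by Perron–Frobenius theory. For $\mathsf T_{q;a,b}$ we show that it does not. There are absolute constants $\delta_0>0$ and $z^*\in(1.23,\frac{1+\sqrt5}2]$ for which the following hold.

- If $\rho_I=0$ and $\rho_L\le3\delta_0$, then $C(\boldsymbol\rho)=\rho_L\log z^*$ (Theorem 9). So for $\rho_L<3\delta_0$, capacity can be attained while a fixed fraction of the memory is set to $H$ and stores nothing.
- If $\rho_I=0$ and $0<\rho_L\le\delta_0$, almost every array of that composition contains an all-high rectangle covering a fixed fraction of its area (Theorem 10).
- If $0<\rho_L\le\delta_0$ and $\rho_I>0$ is small enough in terms of $\rho_L$, then $\boldsymbol\rho$ still lies inside a segment on which $C$ is affine (Theorem 11).

The value of $\delta_0$ given by the proof is extremely small, and we make no claim about balanced arrays. The bent patterns are essential to the argument (see Section IV).

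In the language of statistical mechanics, these results establish a first-order phase transition. Phase coexistence is known for other planar constraints with a large alphabet or many particle types [5], [6]. The closest work we know of is Jansen's [7], on condensation in a mixture of non-overlapping cubes of unbounded size. There the cubes are confined to a dyadic hierarchy, which makes the model exactly solvable. Our binary system is a mixture of arbitrarily placed rectangles, and we have neither an exact solution nor a large parameter. We use entropy inequalities instead.

## II. Random Fields and Optimization

A *source* is a random ICI-free array $X=(X_v)$ on $\mathbb Z^2$ whose distribution is translation invariant. It is *symmetric* if the distribution is also invariant under transposition. Its *composition* is the distribution of $X_0$, and we write $\delta(X)=\Pr(X_0=L)$. Order the cells row by row from bottom to top, and from left to right within a row. The entropy rate of $X$ is then $h(X)=\mathsf H(X_0\mid X_{<0})$.

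For $t>0$ and $y\ge0$, give an array $x$ the weight $w(x)=t^{\#L}y^{\#I}$, where $\#L$ and $\#I$ count symbols in $x$ and $0^0=1$. Let $Z(\Lambda)$ be the total weight of the ICI-free arrays on $\Lambda$. Let $\pi_n$ be the distribution $w/Z(B_n)$ on the ICI-free arrays on $B_n$. The role of the logarithm of the Perron eigenvalue in [1] is played by
$$F(t,y)=\lim_{n\to\infty}n^{-2}\log Z(B_n)\ \ge\ \max(0,\log t).$$

The next proposition collects standard facts [8], [9].

**Proposition 1.**

(a) *The rate $h$ is affine and upper semicontinuous in the distribution of the source, and $C(\boldsymbol\rho)$ is the maximum of $h$ over sources of composition $\boldsymbol\rho$. In particular, $C$ is concave and upper semicontinuous.*

(b) *$F(t,y)$ is the maximum of $h(X)+\mathbb E\log w(X_0)$ over all sources. A maximizer is called* optimal *for $(t,y)$.*

(c) *Draw an array from $\pi_n$, extend it by $L$'s, and move the origin to a uniformly chosen cell of $B_n$. Every weak limit point as $n\to\infty$ is a symmetric optimal source. We call it a* free source.

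(d) (Lanford–Ruelle.) *If $X$ is optimal and $\Lambda$ is finite, then the conditional distribution of $X_\Lambda$ given $X_{\Lambda^c}$ is proportional to $w$ on the fillings of $\Lambda$ that keep the whole array ICI-free.*

The lower bound on $C$ in (a) uses the fact that ICI-free squares, each padded by a frame of $L$'s, can be placed side by side freely.

We record one consequence. Suppose that $(t_j,y_j)\to(t,0)$ with $t>0$, and that sources $X^j$ optimal for $(t_j,y_j)$ converge weakly to $X$. Then $X$ is optimal for $(t,0)$. Indeed, $F\ge0$ forces $\Pr(X^j_0=I)\to0$. Also, $h(X^j)+\delta(X^j)\log t_j\ge F(t_j,0)$ once $y_j\le1$, and upper semicontinuity applies.

We will often use the inequality
$$\log\sum_xg(x)\ \ge\ \mathsf H(U)+\mathbb E\log g(U).\tag{3}$$
It holds for any positive function $g$ on a finite set and any random element $U$ of that set, with equality when the distribution of $U$ is proportional to $g$.

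Let $\partial\Lambda$ be the set of grid edges with exactly one endpoint in $\Lambda$. Put $\mathbf e=(1,0)$ and $T=\{-\mathbf e,0,\mathbf e\}$. Let $N$ be the event that $X_{-\mathbf e}=H$ and that all other cells within distance $2$ of $T$ hold $L$. When $N$ occurs, changing both $X_0$ and $X_{\mathbf e}$ to $H$ gives another ICI-free array. We call this change the *flip*.

**Lemma 2.** *Let $X$ be a symmetric source that is optimal for $(t,y)$, with $t\le1$ and $\delta(X)>0$, and put $\iota=\Pr(N)^2/\delta(X)$. Let the source $Y$ be a function of $X$ (possibly constant) that commutes with translations and transposition and is unaffected by the flip. Then, for every finite $\Lambda$,*
$$\mathsf H(X_\Lambda\mid X_{\Lambda^c},Y)+\frac\iota4|\partial\Lambda|\ \le\ \bigl(h(X)-h(Y)\bigr)|\Lambda|\ \le\ \mathsf H(X_\Lambda\mid Y)-\frac\iota4|\partial\Lambda|.\tag{4}$$

*Proof.* Let $\mathcal G$ be generated by $X_{<0}$ and $Y$, and put $r=\Pr(N\mid\mathcal G)$. We first show that the mutual information $\mathsf I(X_0;X_{\mathbf e}\mid\mathcal G)$ is at least $\iota$.

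Clearly $\Pr(X_0=L\mid\mathcal G)\ge r$. The flip preserves $X_{<0}$ and $Y$ and multiplies the weight by $t^{-2}\ge1$. Hence $\Pr(X_{\mathbf e}=H\mid\mathcal G)\ge r$, by Proposition 1(d).

The function $r$ vanishes outside the event $E=\{X_{-2\mathbf e}=L,\ X_{-\mathbf e}=H\}\in\mathcal G$. On $E$, the outcome $(X_0,X_{\mathbf e})=(L,H)$ is impossible, whereas the product of the conditional marginals gives it probability at least $r^2$. By the Cauchy–Schwarz inequality,
$$\mathsf I(X_0;X_{\mathbf e}\mid\mathcal G)\ge\mathbb E\bigl[-\log(1-r^2)\bigr]\ge\mathbb E\,r^2\ge\frac{\Pr(N)^2}{\Pr(E)}\ge\iota.$$

The chain rule on large squares gives $h':=h(X)-h(Y)=\mathsf H(X_0\mid\mathcal G)$. Now expand both entropies in (4) by the chain rule, in the order of the cells. In $\mathsf H(X_\Lambda\mid X_{\Lambda^c},Y)$, the term of a cell $v$ is at most $h'$, and at most $h'-\iota$ if $v+\mathbf e\notin\Lambda$. In $\mathsf H(X_\Lambda\mid Y)$, it is at least $h'$, and at least $h'+\iota$ if $v-\mathbf e\notin\Lambda$.

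In each case, the number of exceptional cells is half the number of horizontal edges in $\partial\Lambda$. By symmetry, the same bounds hold with vertical edges. Averaging the two gives (4). ∎

## III. Affine Segments of $C(\boldsymbol\rho)$

Two cells *touch* if they are neighbors or diagonally adjacent. A set is *connected* if it is connected through neighbors, and *$*$-connected* if it is connected through touching cells. A *cluster* of an array is a maximal $*$-connected set of $H$ cells. A *shape* is a set of cells taken up to translation.

### A. The Case $\rho_I=0$

In this subsection $y=0$, so that only $L$ and $H$ occur. The $H$ cells then form a stable set of two-neighbor bootstrap percolation [10]. As is well known, this means that the clusters are rectangles, possibly infinite, at pairwise distance at least $3$. The *size* of a rectangle is the length of its longer side.

The contents of a finite cluster $R$ can be replaced by any ICI-free array on $R$, since all cells adjacent to $R$ are low and none of them gains a high neighbor. Consequently, for distinct rectangles $R_1,\dots,R_k$ and any optimal source $X$,
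$$\pi_n(R_1,\dots,R_k\text{ are clusters})\le\prod_i\frac1{Z(R_i)},\qquad f(R):=\Pr(R\text{ is a cluster of }X)\le\frac{\delta(X)}{Z(R)}.\tag{5}$$
The second bound follows from Proposition 1(d), because a prescribed cell adjacent to $R$ must be low.

The function $F(t,0)$ is continuous and nondecreasing in $t$. Put $t^*=\max\{t:F(t,0)=0\}$ and $z^*=1/t^*$.

**Lemma 3.** *The number $t^*$ is well defined, and $1.23<z^*\le\varphi:=(1+\sqrt5)/2$.*

*Proof.* Pad an array on $B_n$ by a frame of $L$'s and cut the result into tiles. Each $m\times m'$ cluster forms a tile together with its $2(m+m')$ neighbors, and each remaining cell is a tile by itself.

The list of tile shapes, in the order of their first cells, determines the array. No such list is a proper prefix of another. At $t=1/\varphi$, the weights of all tile shapes sum to $t+\bigl(t^2/(1-t^2)\bigr)^2=1$. Kraft's inequality therefore gives $t^{4n+4}Z(B_n)\le1$, so that $F(1/\varphi,0)=0$.

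In the other direction, fill every third row with an arbitrary ICI-free word and the other rows with $L$'s. This gives $3F(1/z,0)\ge\log(\lambda/z^3)$, where the Perron eigenvalue $\lambda>1$ is related to $z$ by $z=\lambda^2(\lambda-1)/(\lambda^2-\lambda+1)$ [1, Section III-A]. For $\lambda=1.93$ we get $1.23<z<1.24$ and $z^3<\lambda$. ∎

We will show that at $t=t^*$ the quantity $Z(R)$ grows exponentially with the perimeter of $R$. The difficulty is that Lemma 2 gives a gain proportional to $\delta(X)$, which might a priori tend to $0$ as $t\downarrow t^*$.

A *corner* of an array is a $2\times2$ block containing exactly one $H$. Densities are always taken per cell.

**Lemma 4.** *A source $Y$ over $\{L,H\}$ with corner density $\nu$ satisfies $h(Y)\le M\nu+2e^{-M}\delta(Y)$ for every real $M$.*

*Proof.* Let $U$ indicate that the $2\times2$ block with upper right cell $0$ is a corner. No block contains exactly three $H$'s, so $U$ is the parity of the number of $H$'s in the block. Thus $U$ and $Y_{<0}$ determine $Y_0$.

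Moreover, $U=1$ requires the left or the lower neighbor of $0$ to be low. This event is determined by $Y_{<0}$ and has probability $s\le2\delta(Y)$. Conditioning on its indicator gives
$$h(Y)\le\nu\log(s/\nu)+\nu\le M\nu+se^{-M}.\qquad∎$$

For a source $X$ with $\delta=\delta(X)$ and an integer $K\ge4$, let $Y^K$ be obtained from $X$ by turning all clusters of size less than $K$ into $L$'s. Put $\delta_K=\delta(Y^K)$. Let $\nu_K$ be the corner density of $Y^K$, and let $\beta_K$ be the density of edges joining an $H$ to an $L$ in $Y^K$. Then
$$\beta_K\le\delta\le\delta_K\le K\delta,\qquad\nu_K\le2\beta_K/K.\tag{6}$$
Here $\beta_K\le\delta$ because a low cell has at most one high neighbor, and $\delta_K\le K\delta$ because every erased cell has a low cell at most $K-1$ steps to its right. For the last bound, charge each corner to the nearest $K$ boundary edges along a longest side of its cluster. No edge is charged more than twice.

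The next lemma is proved in Appendix A.

**Lemma 5.** *There is an absolute constant $\gamma>0$ such that $\Pr(N)\ge\gamma\,\delta(X)$ for every symmetric source $X$ that is optimal for some $(t,0)$ with $1/2\le t\le0.9$.*

The main step is to refill the large clusters recursively. This amplifies the gain in Lemma 2 from order $\delta$ to order $\delta/\delta_K$.

**Lemma 6.** *Let $X$ be as in Lemma 5, with $\delta=\delta(X)>0$. If $K\ge4$ and $c>0$ satisfy $5c\,\delta_K\le\gamma^2\delta$, then every finite rectangle $\Lambda$ satisfies*
$$\log Z(\Lambda)\ge c|\partial\Lambda|-2e^{-cK/2}|\Lambda|.$$

*Proof.* Write $Y=Y^K$ and $\eta=2e^{-cK/2}$. Lemma 4 with $M=cK/2$, together with (6), gives $h(Y)\le c\beta_K+\eta\delta_K$.

Let $R_1,R_2,\dots$ be the nonempty intersections of $\Lambda$ with the clusters of $Y$. They are rectangles determined by $Y$. Let $W$ be the total weight of the ICI-free arrays on $\Lambda$ in which every $R_i$ is a cluster. Refilling the $R_i$ shows that $Z(\Lambda)\ge W\prod_iZ(R_i)$.

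Given $Y$, the array $X_\Lambda$ is one of those counted by $W$. By (3),
$$\mathbb E\log W\ge\mathsf H(X_\Lambda\mid Y)+\delta|\Lambda|\log t.$$
Since $K\ge4$, the flip does not affect $Y$, so Lemma 2 applies, with $\iota\ge\gamma^2\delta$. Using $h(X)+\delta\log t=F(t,0)\ge0$, we obtain
$$\log Z(\Lambda)\ge-h(Y)|\Lambda|+\frac{\gamma^2\delta}4|\partial\Lambda|+\mathbb E\sum_i\log Z(R_i).\tag{7}$$

There are $2|\Lambda|-|\partial\Lambda|/2$ edges inside $\Lambda$, and $Y$ differs across each with probability $\beta_K/2$. Hence
$$\mathbb E\sum_i|R_i|=(1-\delta_K)|\Lambda|,\qquad\mathbb E\sum_i|\partial R_i|=(1-\delta_K)|\partial\Lambda|+\beta_K\Bigl(|\Lambda|-\frac{|\partial\Lambda|}4\Bigr).$$
Put $\Delta(R)=\log Z(R)-c|\partial R|+\eta|R|$. Then (7) becomes
$$\Delta(\Lambda)-\mathbb E\sum_i\Delta(R_i)\ge\bigl(c\beta_K+\eta\delta_K-h(Y)\bigr)|\Lambda|+\bigl(\gamma^2\delta-4c\delta_K-c\beta_K\bigr)\frac{|\partial\Lambda|}4\ge0.$$

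By induction on the area, $\Delta(R_i)\ge0$ whenever $R_i\ne\Lambda$. It follows that $\Delta(\Lambda)\Pr(Y_\Lambda\text{ is not all }H)\ge0$. This probability is at least $\delta>0$, so $\Delta(\Lambda)\ge0$. ∎

**Proposition 7.** *There is $c_0>0$ such that, at $(t,y)=(t^*,0)$, every finite rectangle $R$ satisfies $Z(R)\ge e^{c_0|\partial R|}$.*

*Proof.* Since $Z(R)$ is continuous in $t$, it suffices to prove the bound for $t\in(t^*,0.9]$, with $c_0$ independent of $t$. Let $X$ be a free source for $(t,0)$. As $F(t,0)>0$, we have $\delta=\delta(X)>0$.

Let $m_k=\delta^{-1}\sum f(R)|R|$, where the sum is over rectangular shapes of size $k$. Then $u_K:=\delta_K/\delta=1+\sum_{k<K}m_k$. A rectangle of size $k$ has $|R|\le k|\partial R|/4$, and the sum of $f(R)|\partial R|$ over all shapes is at most $\delta$. Thus $\sum_km_k/k\le1/4$, and
$$\sum_{K\ge4}\frac{u_K+1}{K^2}\le\frac23+\sum_k\frac{m_k}k<1.$$

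On the other hand, the series $\sum_{K\ge4}\gamma^2/(50K\log K)$ diverges. Its partial sum up to some absolute constant $K_{\max}$ therefore exceeds $1$. So there is $K_0\in[4,K_{\max}]$ with
$$u_{K_0}+1\le\frac{\gamma^2K_0}{50\log K_0}.$$
Set $c=10(\log K_0)/K_0$. Then Lemma 6 applies to every $K\ge4$ with $u_K\le u_{K_0}+1$.

We claim that $m_K\le K^{-2}$ for all $K\ge K_0$. Suppose that $m_k\le k^{-2}$ for $K_0\le k<K$. Then $u_K\le u_{K_0}+1$. Since $cK\ge10\log K$, Lemma 6 shows that every rectangle $R$ of size $K$ satisfies
$$\log Z(R)\ge20\log K-2K^{-3}\ge19\log K.$$
By (5), $m_K\le2K\cdot K^2\cdot K^{-19}\le K^{-2}$, which proves the claim.

Lemma 6 therefore applies for all $K\ge K_0$. Letting $K\to\infty$ proves the proposition, with $c_0=10(\log K_{\max})/K_{\max}$. ∎

Now fix $K_1\ge4$ such that
$$\sum_{R:\ \mathrm{size}(R)\ge K_1}|R|\,e^{-c_0|\partial R|/2}\le\frac14,\tag{8}$$
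where $R$ runs over finite rectangular shapes, and define $\delta_0=1/(4K_1)$.

**Lemma 8.** *If $X$ is optimal for $(t^*,0)$ and all its clusters are almost surely finite, then $\delta(X)\ge3\delta_0$. The free sources for $(t^*,0)$ are of this kind.*

*Proof.* By (5), (8), and Proposition 7, we have $1-\delta_{K_1}\le1/4$. Then (6) gives $\delta(X)\ge3/(4K_1)$.

Under $\pi_n$, a given cell lies in a cluster of size at least $K$ with probability at most $\sum_{\mathrm{size}(R)\ge K}|R|e^{-c_0|\partial R|}$. This event depends on boundedly many cells, so the bound passes to a free source. The bound tends to $0$ as $K\to\infty$. ∎

**Theorem 9.** *For $0\le\rho_L\le3\delta_0$,*
$$C(\rho_L,0,1-\rho_L)=\rho_L\log z^*.$$

*Proof.* Since $F(t^*,0)=0$, every source over $\{L,H\}$ satisfies $h(X)\le\delta(X)\log z^*$. Equality holds for the all-$H$ source, which has $\delta=0$. It also holds for a free source, which has $\delta\ge3\delta_0$. It therefore holds for their mixtures, and Proposition 1(a) completes the proof. ∎

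A macroscopic all-high region also appears in typical arrays, as the following result shows. Its proof is in Appendix C.

**Theorem 10.** *There is an absolute constant $\alpha>0$ with the following property. Let $0<\rho_L\le\delta_0$, and let $n$ be sufficiently large. Among the ICI-free $n\times n$ arrays over $\{L,H\}$ with exactly $\lfloor\rho_Ln^2\rfloor$ low cells, all but a fraction of at most $e^{-n}$ contain an all-$H$ rectangle of area greater than $\alpha n^2$.*

### B. The Case of Small $\rho_I>0$

When intermediate symbols are present, clusters can have any shape and can contain holes. The affine segments nevertheless persist.

**Theorem 11.** *For every $\varepsilon\in(0,\delta_0)$ there is $\eta>0$ with the following property. Each composition $\boldsymbol\rho$ with $\varepsilon<\rho_L\le\delta_0$ and $0<\rho_I<\eta$ lies inside a line segment on which $C$ is affine, and whose endpoints $\boldsymbol\rho',\boldsymbol\rho''$ satisfy $\rho'_L\le\varepsilon$ and $\rho''_L\ge2\delta_0$.*

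We will deduce this from a gap in the possible compositions of free sources.

**Lemma 12.** *Let $(t_j,y_j)\to(t^*,0)$ with $y_j>0$. Suppose that free sources $X^j$ for $(t_j,y_j)$ converge weakly to a source $X^\infty$ with $\delta(X^\infty)>0$. Then $\delta(X^\infty)\ge3\delta_0$.*

*Proof.* The source $X^\infty$ is symmetric and optimal for $(t^*,0)$. By Lemma 8, it suffices to show that its clusters are finite. We use a contour argument in the manner of Peierls.

Take $j$ large and drop it from the notation, so that $X=X^j$, $F=F(t,y)$, and $y<t<1$. We have $\delta(X)\ge d:=\delta(X^\infty)/2$. By Lemma 5 applied to $X^\infty$, the probability of $N$ stays bounded away from $0$. Lemma 2, with $Y$ constant, then gives $c>0$ independent of $j$ such that, for all finite $\Lambda$,
$$\begin{aligned}\mathsf H(X_\Lambda\mid X_{\Lambda^c})+\mathbb E\log w(X_\Lambda)&\le F|\Lambda|-c|\partial\Lambda|,\\ \mathsf H(X_\Lambda)+\mathbb E\log w(X_\Lambda)&\ge F|\Lambda|+c|\partial\Lambda|.\end{aligned}\tag{9}$$
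Put $\theta=(y/t)^d$, which tends to $0$ as $j\to\infty$.

*Step 1: Counting shapes.* A *hole* is a finite nonempty connected set with $*$-connected complement. An *island* is a finite nonempty $*$-connected set with connected complement.

A *tip* of a set $A$ is a cell of $A$ that has both a horizontal and a vertical neighbor outside $A$. Every neighbor of a tip that lies in $A$ touches $A^c$. For a hole $D$, let $k(D)$ be the number of tips of $D$. For an island $V$, let $k(V)$ be the number of tips of $V^c$.

Let $A$ stand for $D$ or $V^c$, and draw cells as unit squares. After the squares of $A$ that meet only at a vertex are slightly separated, the boundary of $A$ is a simple closed curve of length $\ell=|\partial A|$. At most $4k$ of its turns go around a cell of $A$, since each such cell is a tip. The numbers of left and right turns differ by $4$, so there are at most $8k+4$ turns in all.

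Holes always have $k\ge1$, and an island with $k=0$ is a rectangle. When $k\ge1$ there are at most $12k$ turns. The curve is determined by its sequence of left, right, and straight moves. Hence the sum of $\theta^{k/2}$ over the shapes of either kind with $k\ge1$ and boundary length $\ell$ is at most $(1+2\theta^{1/24})^\ell-1$. Their areas are at most $\ell^2$. By dominated convergence,
$$\sum_{S:\ k(S)\ge1}|S|^2e^{-c|\partial S|/4}\,\theta^{k(S)/2}\longrightarrow0\qquad(j\to\infty),\tag{10}$$
where $S$ runs over the shapes of holes, or over the shapes of islands.

*Step 2: The weight of a hole.* Call an array on a hole $D$ *insulated* if it remains ICI-free when extended by $H$'s outside $D$, and none of its $H$'s touches $D^c$. Let $\zeta(D)$ be the total weight of the insulated arrays. This is positive, since the all-$I$ array is insulated. In an insulated array every tip of $D$ holds $I$.

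Any insulated array can be written into $X$ on $D$ without creating a violation. We may then change to $L$ all tips that have at most one high neighbor in $X_{D^c}$, since their neighbors in $D$ are not high. These tips are determined by $X_{D^c}$, and they include every tip $v$ with $X_v=L$. Their number $k'$ thus satisfies $\mathbb Ek'\ge d\,k(D)$.

It follows that the fillings of $D$ compatible with $X_{D^c}$ have total weight at least $\zeta(D)(t/y)^{k'}$. By Proposition 1(d) and the equality case of (3), the expected logarithm of that total weight is the left side of the first line of (9), with $\Lambda=D$. Therefore
$$\zeta(D)\le e^{F|D|-c|\partial D|}\,\theta^{k(D)}.\tag{11}$$

A family of holes is *separated* if its members are at pairwise distance at least $2$. Let $\Xi(V)$ be the sum of $\prod_D\zeta(D)$ over all separated families of holes contained in $V$. In Appendix B we deduce from (10) and (11) that, for all large $j$ and every finite set $V$,
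$$\Xi(V)\le e^{F|V|+c|\partial V|/2}.\tag{12}$$

*Step 3: The probability of an island.* Let $\Gamma$ be a cluster of an ICI-free array on $B_n$. Its *hull* $V$ is the union of $\Gamma$ and the finite connected components of $\Gamma^c$. These components form a separated family of holes, and $V\subseteq B_n$ is an island.

If two cells in different components of $\Gamma^c$ touch, their common neighbors lie in $\Gamma$, so neither cell is high. Hence the array is insulated on each of the holes, and no high cell outside $V$ touches $V$. Every tip of $V^c$ lies in $B_n$ and has two neighbors in $\Gamma$, so it holds $I$.

Fix an island $V$. Consider the arrays in which $V$ is a hull, and let $W$ be the total weight of their distinct restrictions to $B_n\setminus V$. These arrays have total weight at most $W\,\Xi(V)$.

Each such restriction can be completed by any ICI-free array $x$ on $V$. We may then change to $L$ the tips of $V^c$ that have at most one high neighbor in $x$; let $k'(x)$ be their number. The resulting arrays are ICI-free and distinct, so
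$$Z(B_n)\ge W\sum_xw(x)(t/y)^{k'(x)}.$$
As in Step 2, $\mathbb Ek'(X_V)\ge d\,k(V)$. By (3) with $U=X_V$ and the second line of (9), the sum is at least $e^{F|V|+c|\partial V|}\theta^{-k(V)}$. Combining this with (12) gives
$$\pi_n(V\text{ is a hull})\le e^{-c|\partial V|/2}\,\theta^{k(V)}.$$

By (10), the $\pi_n$-probability that a given cell lies in a cluster of diameter at least $K$ is therefore at most
$$\sum_{R:\ |\partial R|\ge K}|R|\,e^{-c|\partial R|/2}+o(1),$$
where $R$ runs over rectangular shapes and $o(1)\to0$ as $j\to\infty$, uniformly in $n$. The event depends on boundedly many cells. Letting $n$, then $j$, and then $K$ tend to infinity shows that all clusters of $X^\infty$ are finite. ∎

*Proof of Theorem 11.* For $t,y>0$, let $\mathcal S(t,y)$ be the set of pairs $(\rho_L,\rho_I)$ that maximize $C(\boldsymbol\rho)+\rho_L\log t+\rho_I\log y$. This set is convex, and $C$ is affine on it. By Proposition 1, it consists of the compositions of the optimal sources. It is also the subdifferential of $F$, regarded as a convex function of $(\log t,\log y)$.

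By Lemma 12 and compactness, $(t^*,0)$ has an open neighborhood $\mathcal U$ in which every free source with $y>0$ has $\delta<\varepsilon$ or $\delta>2\delta_0$. Wherever $F$ is differentiable, its gradient is the composition of a free source. The subdifferential of a finite convex function is the convex hull of the limits of its gradients at nearby points [11, Theorem 25.6]. So for $(t,y)\in\mathcal U$ with $y>0$, the set $\mathcal S(t,y)$ is the convex hull of points that have $\rho_L\le\varepsilon$ or $\rho_L\ge2\delta_0$. Each of its points with $\varepsilon<\rho_L\le\delta_0$ thus lies inside a segment of the required kind.

A composition $\boldsymbol\rho$ as in the theorem is interior to the simplex, so by concavity it belongs to some $\mathcal S(t,y)$. It remains to show that $(t,y)\to(t^*,0)$ along every sequence of such compositions with $\rho_I\to0$.

An $H$ can always be changed to an $I$, so Proposition 1(d) gives $y\le\rho_I/\rho_H\to0$. Next,
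$$\max(0,\log t)\le F(t,y)\le\log3+\rho_L\log t,$$
which keeps $t$ in a compact subset of $(0,\infty)$.

Pass to a subsequence along which $t\to\bar t$ and optimal sources of the given compositions converge. The limit source is optimal for $(\bar t,0)$ and has $\delta\in[\varepsilon,\delta_0]$. By Theorem 9, the linear function $\rho_L\mapsto\rho_L\log(z^*\bar t)$ then has a maximum at an interior point of $[0,3\delta_0]$. Hence $\bar t=t^*$. ∎

## IV. Discussion

The argument has four parts.

1. A forbidden pattern forces dependence between adjacent cells. This yields an entropy gain along the boundary of every finite set (Lemma 2).
2. Large clusters are cheap to describe and can be refilled. This makes the gain uniform as $t\downarrow t^*$ (Proposition 7).
3. The uniform gain suppresses large clusters, so the density of low cells jumps at $t^*$ (Theorem 9).
4. Every departure of a cluster from a rectangle requires an intermediate symbol, so the jump survives when such symbols are rare (Theorem 11).

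The second and fourth parts depend on the bent patterns being forbidden. If only horizontal and vertical patterns are forbidden, any array assembled from aligned constant $2\times2$ blocks is allowed. The capacity is then at least $\mathsf H(\boldsymbol\rho)/4$, which has infinite slope at $\rho_L=0$, and the analogue of Theorem 9 is false. We do not know whether that system has affine segments elsewhere.

The constant $z^*$ also governs the ordinary capacity. When $q=a+b$, the ordinary capacity of $\mathsf T_{q;a,b}$ is $\log b+F(a/b,0)$. It equals $\log b$ exactly when $b/a\ge z^*$, and in particular when $b/a\ge\varphi$.

We have not determined $z^*$, or the point at which the linear piece in Theorem 9 ends. It would be of particular interest to know whether that piece extends to the balanced composition $\rho_L=1/2$.

## Appendix A: Proof of Lemma 5

Write $\delta=\delta(X)$. From $F(t,0)\ge0$ we get $h(X)\ge\delta\log(1/t)\ge\delta/10$. By Lemma 4 with $M=4$, the corner density of $X$ is at least $\delta/100$.

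Let $K=10^5$. Call a cluster *small* if its size is less than $K$, and *large* otherwise. By (6), the corners of large clusters have density at most $2\delta/K$. Each small cluster has four corners.

Put $Q=[-3,3]^2$. Consider the event that the origin lies in a small cluster and that $Q$ contains no corner cell of a large cluster. Its probability is at least
$$\frac14\Bigl(\frac\delta{100}-\frac{2\delta}K\Bigr)-49\cdot\frac{2\delta}K\ge\frac\delta{1000}.$$

On this event, each large cluster that meets $Q$ crosses it completely, either horizontally or vertically. Clusters are disjoint, so all of them cross in the same direction. By symmetry, with probability at least $\delta/2000$ the event occurs and all crossings, if there are any, are horizontal. Since the origin belongs to a different cluster, every large cluster is then at distance at least $3$ from $T$.

Now erase the small clusters that come within distance $2$ of $T$, and write $H$ at $-\mathbf e$. The result is ICI-free, belongs to $N$, and differs from $X$ only inside $Q'=[-K-3,K+3]^2$. By Proposition 1(d), each compatible filling of $Q'$ has conditional probability at least $(t/2)^{|Q'|}\ge4^{-|Q'|}$. We may therefore take $\gamma=4^{-|Q'|}/2000$. ∎

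## Appendix B: Proof of (12)

Inequality (12) is an analogue of Zahradník's upper bound in Pirogov–Sinai theory [12]. In place of a cluster expansion, we cover the plane by randomly ordered translates of a minimal counterexample, as in Matheron's dead-leaves model.

We first check that $\Xi(B)\le Z(B)$ for every square $B$. Take a separated family of holes in $B$, put an insulated array on each, and write $H$ everywhere else in the plane. The result is ICI-free, and we must show that it determines the family.

The complement of the union of the holes is $*$-connected. Otherwise it would have a finite $*$-component. By a theorem of Kesten (see [13, Theorem 4]), the cells that touch a finite $*$-connected set and lie in the infinite connected component of its complement form a connected set. Here these cells would all lie in a single hole, and they would $*$-disconnect the complement of that hole, which is impossible. By insulation, the complement of the union of the holes is thus exactly the infinite cluster, and the family is determined.

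Now suppose that (12) fails, and let $V$ be a counterexample that is minimal under inclusion. Choose a separated family of holes in $V$ with probability proportional to $\prod\zeta(D)$. Let $J_D$ indicate that the hole $D$ is chosen, and put $p_D=\mathbb EJ_D$. By minimality, (11), and the inequality $|\partial(V\setminus D)|\le|\partial V|+|\partial D|$,
$$p_D\le\frac{\zeta(D)\,\Xi(V\setminus D)}{\Xi(V)}\le e^{-c|\partial D|/2}\,\theta^{k(D)}.$$

Order the holes contained in $V$ arbitrarily, and define
$$\psi_D=\mathsf H(J_D\mid J_{D'}:D'<D)+p_D\log\zeta(D).$$
Since $\mathsf H(J_D)\le2\sqrt{p_D}$ and $\zeta(D)\le3^{|D|}$, we have $\psi_D\le4|D|\sqrt{p_D}$.

For a collection $\mathcal D$ of holes in $V$, let $\Xi[\mathcal D]$ be the part of the sum $\Xi(V)$ that uses only members of $\mathcal D$. The chain rule and (3) give
$$\log\Xi(V)=\sum_D\psi_D,\qquad\log\Xi[\mathcal D]\ge\sum_{D\in\mathcal D}\psi_D.\tag{13}$$

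Put the translates $V+v$, for $v\in B_n$, in a uniformly random order. Let $D^+$ consist of $D$ and its neighbors. Let $\mathcal D_v$ be the collection of holes $D\subseteq V$ for which $V+v$ is the earliest translate that meets $D^++v$.

If $D\in\mathcal D_v$ and $D'\in\mathcal D_{v'}$ with $v\ne v'$, then $D+v$ and $D'+v'$ are at distance at least $2$. So for a square $B$ of side $n+O(1)$,
$$Z(B)\ge\Xi(B)\ge\prod_v\Xi[\mathcal D_v].$$

For all but $O(n)$ vectors $v$, we have $\Pr(D\in\mathcal D_v)=1/n_D$, where $n_D$ is the cardinality of the difference set $D^+-V$. Take logarithms and expectations, apply (13), and let $n\to\infty$. This gives
$$F\ge\sum_D\psi_D/n_D.$$

The set $D^+$ is connected and has at most $5|D|$ cells. A unit shift of $V$ covers at most $|\partial V|$ new cells. Hence $|V|\le n_D\le|V|+5|D||\partial V|$, and
$$\log\Xi(V)-F|V|\le\sum_D\psi_D\Bigl(1-\frac{|V|}{n_D}\Bigr)\le\frac{20|\partial V|}{|V|}\sum_{D\subseteq V}|D|^2\sqrt{p_D}.$$

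Each shape has at most $|V|$ translates inside $V$. The right side is therefore at most $20|\partial V|$ times the sum in (10). For all large $j$, independently of $V$, this is at most $c|\partial V|/2$, which contradicts the choice of $V$. ∎

## Appendix C: Proof of Theorem 10

Take $(t,y)=(t^*,0)$ and $\ell=\lfloor\rho_Ln^2\rfloor$. The uniform distribution on the arrays in the theorem is $\pi_n$ conditioned on $\#L=\ell$.

Let $A$ be the number of cells in clusters of size at least $K_1$. Every other high cell lies in a horizontal run of fewer than $K_1$ high cells, followed by an $L$ or by the end of the row. Thus
$$n^2-A\le K_1(\#L+n).\tag{14}$$
By (5), (8), and Proposition 7, $\mathbb EA\le n^2/4$. Markov's inequality and (14) then give $\pi_n(\#L>\ell)\ge1/2$ for large $n$.

*A lower bound on $\pi_n(\#L=\ell)$.* Let $x$ be an ICI-free array with $\#L>\ell$. Let $m$ be the largest integer such that the bottom $m$ rows of $x$ contain at most $\ell-4n$ low cells. These rows contain $\ell-4n-r$ low cells for some $0\le r<n$, and $m\le n-5$.

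Form $x'$ by keeping these rows and placing above them, in order:

- two rows of $L$'s;
- one row consisting of $r$ symbols $L$ followed by $H$'s;
- two more rows of $L$'s;
- rows of $H$'s up to the top.

The array $x'$ is ICI-free and has exactly $\ell$ low cells.

The bottom $m$ rows have weight at most $t^{-5n}w(x')$. The ICI-free arrays on the other $n-m$ rows have total weight at most $t^{-2n}Z(B_n)$, because each extends to $B_n$ by at most two rows of $L$'s followed by rows of $H$'s. Summing over $m$ and $x'$ gives
$$\tfrac12Z(B_n)\le n\,t^{-7n}Z(B_n)\sum_{x':\ \#L=\ell}w(x').$$

Tiling the plane by padded arrays on $B_n$ and using $F(t^*,0)=0$ shows that $Z(B_n)\le t^{-4n-4}$. Since $t\ge1/\varphi$, for large $n$ we obtain
$$\pi_n(\#L=\ell)\ge\frac{t^{11n+4}}{2n}\ge e^{-6n}.\tag{15}$$

*Arrays without a macroscopic cluster.* Set $\alpha=(c_0/14)^2$ and $s=28/n$. Let $\mathcal R$ be the set of rectangles in $B_n$ of size at least $K_1$ and area at most $\alpha n^2$. Let $A'$ be the total area of the clusters that belong to $\mathcal R$.

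For $R\in\mathcal R$ we have $|R|\le\sqrt\alpha\,n|\partial R|/4$, so $s|R|\le c_0|\partial R|/2$. Expanding the product below and using (5), (8), and Proposition 7, we get
$$\mathbb Ee^{sA'}=\mathbb E\prod_{R\in\mathcal R}\Bigl(1+\mathbf 1\{R\text{ is a cluster}\}\bigl(e^{s|R|}-1\bigr)\Bigr)\le\prod_{R\in\mathcal R}\Bigl(1+s|R|e^{-c_0|\partial R|/2}\Bigr)\le e^{sn^2/4}.$$
Hence $\pi_n(A'\ge n^2/2)\le e^{-sn^2/4}=e^{-7n}$.

If $\#L=\ell$ and no cluster has area greater than $\alpha n^2$, then (14) gives $A'=A\ge3n^2/4-K_1n\ge n^2/2$ for large $n$. By (15), the conditional probability of this event given $\#L=\ell$ is at most $e^{-n}$. ∎
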